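# Testing approximate efficiency under pointwise quasiconvexity: exponential lower bounds and the number of criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flores-Bazán and Hernández characterized approximate efficiency through a nonlinear scalarization which, for semistrongly quasiconvex vector functions, is quasiconvex at the reference point. We measure how far this pointwise property falls short of the global one. For 1-Lipschitz semistrongly quasiconvex functions from the Euclidean unit ball of $\mathbb R^n$ into $\mathbb R^m$, ordered componentwise, we count the local queries needed to tell an $\varepsilon$-weakly efficient point from one that is not $2\varepsilon$-weakly efficient. For two criteria, $O(\varepsilon^{-2})$ queries suffice. If $\varepsilon$ is small and $n\ge\varepsilon^{-4}$, three criteria require at least $\exp(c/\varepsilon)$ queries, and for each fixed $m\ge4$ the optimal number is $\exp(\Theta(\varepsilon^{-2}))$. If $m\ge4$, $n$ is large and $\varepsilon\le n^{-2}$, it is $\varepsilon^{-\Theta(n)}$, as in the absence of any convexity. The lower bounds hold for randomized algorithms.

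**Key words.** vector optimization, scalarization, approximate efficiency, generalized quasiconvexity, oracle complexity

**Mathematics subject classification.** 90C26, 90C29, 90C60

## 1 Introduction

Quasiconvexity extends to vector functions in two classical ways. One may require every sublevel set $\{x: f(x)\le a\}$ to be convex, as in [14]. For the componentwise order this means that each criterion is quasiconvex. Alternatively, one may impose a condition only on segments whose endpoints have comparable values, as in [9, 3, 4]. We call notions of the second kind *pointwise*. They depend only on the dominance relations between feasible points, and they are the ones linked to the local-global property.

In [5], Flores-Bazán and Hernández translate both kinds into properties of a nonlinear scalarizing function $\xi_a$. Approximate weak efficiency of $\bar x$ is decided by minimizing $\xi_{f(\bar x)}\circ f$ [5, Theorem 4.6]. Under the first notion this function is quasiconvex [5, Proposition 6.11]. Under the pointwise notions it has the corresponding property at $\bar x$ [5, Propositions 6.8, 6.10 and 6.12], and local solutions are global [5, Proposition 6.5], a fact which those authors connect with algorithmic cost. For two continuous criteria the two kinds coincide, by a theorem of Cambini [3].

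It is natural to ask whether a better scalarization, or any other method, can make pointwise quasiconvex problems as tractable as quasiconvex ones. We show that none can, even under semistrong quasiconvexity, the strongest pointwise notion in [5]. Exact weak efficiency of a point is decided by a single local query. Testing approximate weak efficiency, however, has exponential cost in high dimension as soon as there are three Lipschitz criteria. For any fixed number $m\ge4$ of criteria we determine the logarithm of this cost up to a constant factor, both in high dimension and at high accuracy. For three criteria a gap remains between our bounds.

The dimension-free upper bound rests on a structural result. Every interior point is an ideal minimum of a continuous semistrongly quasiconvex function on some affine subspace of codimension at most $m$.

The closest complexity results we know are the $O(\varepsilon^{-2})$ estimates for scalar quasiconvex minimization [16, 12] and the exponential bounds for general Lipschitz minimization [15]. Our test is an additive form of the gap problem of [17]. We know of no earlier bounds for it under pointwise quasiconvexity with three or more criteria. A discrete counterpart of the change between two and three criteria appears in [13], where convex geometries of order dimension three, unlike those of dimension two, are shown to have unbounded convex dimension.

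As in [15], we hide a well in one of many disjoint regions. The difficulty is that semistrong quasiconvexity excludes plateaus and spurious local solutions, so a bounded number of criteria must prepare exponentially many sites for the well.

Section 2 states the problem, and Section 3 contains the upper bounds. In Section 4 we construct large separated configurations of points, which Section 5 turns into hard vector problems. Section 6 collects the resulting bounds.

## 2 Preliminaries and statement of the problem

Throughout, $K$ is the closed unit ball of $\mathbb R^n$ for the Euclidean norm $|\cdot|$. We write $B(x,r)$ for closed balls, $d(\cdot,\cdot)$ for the distance between points or sets, $\operatorname{co}$ for the convex hull, and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants.

The ordering cone is $P=\mathbb R^m_+$, and $q=(1,\dots,1)$. Both $\le$ and $<$ between vectors are meant in every component. The scalarizing function of [5] is then $\xi_a(y)=\max_i(y_i-a_i)$.

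Let $f:K\to\mathbb R^m$ be continuous. The set $E_W(\varepsilon q)$ of $\varepsilon$-weakly efficient points consists of those $\bar x\in K$ for which no $x\in K$ satisfies $f(x)<f(\bar x)-\varepsilon q$. Thus, as in [5, Corollary 4.14],

$$\bar x\in E_W(\varepsilon q)\iff \min_K\,\xi_{f(\bar x)}\circ f\ge-\varepsilon. \tag{1}$$

**Definition 2.1.** *We say that $f$*

(a) [5, Definition 6.1] *is semistrongly quasiconvex if*
$$y\ne x,\ f(y)\le f(x)\ \Longrightarrow\ f(z)<f(x)\quad\forall\,z\in\,]x,y[;$$

(b) *has strictly convex sections if*
$$y\ne y',\ f(y)\le f(x),\ f(y')\le f(x)\ \Longrightarrow\ f(z)<f(x)\quad\forall\,z\in\,]y,y'[.$$

Taking $y'=x$ shows that (b) implies (a). In turn, (a) implies semistrict $(P)$- and $(\operatorname{int}P)$-quasiconvexity in the sense of [5].

Let $\mathcal F_{n,m}$ be the class of semistrongly quasiconvex $f:K\to\mathbb R^m$ whose components are 1-Lipschitz. Given $\bar x\in K$, $0<\varepsilon\le1/2$ and an unknown $f\in\mathcal F_{n,m}$, we study the test

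$$(\mathcal T(\varepsilon))\qquad\text{accept if }\bar x\in E_W(\varepsilon q),\qquad\text{reject if }\bar x\notin E_W(2\varepsilon q).$$

Either answer is allowed in the remaining case.

A *query* at $x\in K$ returns the germ of $f$ at $x$, that is, the class of functions agreeing with $f$ on some neighborhood of $x$ in $K$. The germ determines $f(x)$ and every derivative or locally defined subdifferential at $x$. Queries may be chosen adaptively, and other computations are not counted. We denote by $T_m(n,\varepsilon)$ the least number of queries with which a randomized algorithm solves every instance of $(\mathcal T(\varepsilon))$ with probability at least $2/3$.

**Remark 2.2.** By (1), any $\varepsilon$-minimizer $x$ of $\xi_{f(\bar x)}\circ f$ solves the test: accept exactly when $\xi_{f(\bar x)}(f(x))\ge-\varepsilon$. All our algorithms are deterministic and find such a point. Hence, up to two queries, all the bounds below also hold for the scalar problem.

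We will use the following standard argument; see [15].

**Lemma 2.3.** *Let $f^0,\dots,f^N\in\mathcal F_{n,m}$, and let $Z_1,\dots,Z_N\subseteq K$ be pairwise disjoint compact sets with $f^j=f^0$ outside $Z_j$. Suppose that $\bar x\in E_W(\varepsilon q)$ for $f^0$, and that $\bar x\notin E_W(2\varepsilon q)$ for each of $f^1,\dots,f^N$. Then $T_m(n,\varepsilon)\ge N/3$.*

*Proof.* With the same random choices, the runs on $f^0$ and $f^j$ coincide unless the former queries a point of $Z_j$. The acceptance probabilities differ by at least $1/3$, so this event has probability at least $1/3$. Summing over $j$, the expected number of queries on $f^0$ is at least $N/3$. □

## 3 Ascent directions and upper bounds

In this section $f$ is continuous and semistrongly quasiconvex. For $x\in\operatorname{int}K$ we consider the cones

$$V(x)=\{v:\ f(x+tv)\ge f(x)\ \text{ whenever } t\ge0,\ x+tv\in K\},$$
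$$D(x)=\{v:\ x+tv\in\operatorname{int}K\ \text{ and }\ f(x+tv)<f(x)\ \text{ for some }t>0\}.$$

By continuity, the graph of $V$ is closed and that of $D$ is open in $\operatorname{int}K\times\mathbb R^n$.

**Lemma 3.1.** *Let $x\in\operatorname{int}K$. The following assertions hold.*

(a) *$-D(x)\subseteq V(x)$.*

(b) *$D(x)$ is convex.*

(c) *$V(x)$ is determined by the germ of $f$ at $x$.*

*Proof.* (a): Let $f(y)<f(x)$, put $x_t=x+t(x-y)$, and let $t_1\ge0$ satisfy $x_{t_1}\in K$. Let $t_0$ be the largest $t\in[0,t_1]$ with $f(x_t)\ge f(x)$. If $t_0<t_1$, continuity gives $t\in\,]t_0,t_1]$ with $f(y)<f(x_t)$. Since $x\in\,]y,x_t[$, we get $f(x)<f(x_t)$, a contradiction.

(b): Let $v_1,v_2\in D(x)$, scaled so that $t=1$ works for both. For small $s>0$ we have $f(x+v_2)<f(x+sv_1)<f(x)$. Therefore $f<f(x)$ on $[x+sv_1,x+v_2]$. Every positive combination of $v_1,v_2$ is a positive multiple of a point of $[sv_1,v_2]$, so it lies in $D(x)$.

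(c): Suppose that $v\ne0$ and $f(x+tv)\ge f(x)$ for all small $t>0$. For such $t$, Definition 2.1(a) gives $-v\in D(x+tv)$, and so $v\in V(x+tv)$ by (a). Hence $v\in V(x)$. The converse is obvious. □

**Theorem 3.2.** *For every $x\in\operatorname{int}K$, the cone $V(x)$ contains a linear subspace $W$ of codimension at most $m$. Thus $x$ is an ideal minimum of $f$ on $K\cap(x+W)$.*

*Proof.* We may assume $n>m$. Let $\overline D(x)=\operatorname{cl}(D(x)\cup\{0\})$. By Lemma 3.1, this is a closed convex cone with $-\overline D(x)\subseteq V(x)$.

The map $x\mapsto K\cap\overline D(x)$ is lower semicontinuous, because $D$ has open graph. Fort's theorem [7] states that a lower semicontinuous map with nonempty compact values in a metric space is upper semicontinuous at the points of a residual set. Such points are therefore dense in $\operatorname{int}K$. Let $x$ be one of them.

Take any subspace $U$ of dimension $m+1$. For each small $t>0$, the Borsuk–Ulam theorem gives a unit vector $v_t\in U$ with $f(x+tv_t)=f(x-tv_t)$. Then $f(x)<f(x\pm tv_t)$, so
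$$-v_t\in D(x+tv_t),\qquad v_t\in D(x-tv_t).$$
Any cluster point $v$ of $v_t$, as $t\downarrow0$, satisfies $\pm v\in\overline D(x)$. Hence the subspace $W=\overline D(x)\cap-\overline D(x)\subseteq V(x)$ meets every such $U$ nontrivially, and its codimension is at most $m$.

The assertion extends to all interior points because the graph of $V$ is closed and the set of $(n-m)$-dimensional subspaces is compact. □

This yields a bound independent of the dimension.

**Theorem 3.3.** *There is a deterministic algorithm which, for every $f\in\mathcal F_{n,m}$, makes at most $3^{m\lceil16/\varepsilon^2\rceil}$ queries and has the following property: for each $b\in K$, some queried point $x$ satisfies $f(x)\le f(b)+\varepsilon q$.*

*Proof.* Let $r=\varepsilon/2$, and let $\Pi$ be the metric projection onto $(1-r)K$. The first generation of queries consists of $0$. At a queried point $x$, choose $W$ as in Theorem 3.2, which is possible by Lemma 3.1(c). Then choose a maximal 1-separated subset $U(x)$ of the unit sphere of $W^\perp$. It has at most $3^m$ elements, and each unit vector of $W^\perp$ has inner product at least $1/2$ with one of them. The successors of $x$ are the points $\Pi(x+ru/2)$ with $u\in U(x)$. We query $\lceil16/\varepsilon^2\rceil$ generations.

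Fix $b\in K$ and put $b'=(1-r)b$. Then $B(b',r)\subseteq K$, and $f\le f(b)+\varepsilon q$ on this ball. Suppose that a queried $x$ violates that inequality. Since $f\ge f(x)$ on $K\cap(x+W)$, the set $x+W$ misses $B(b',r)$. Consequently $\langle u,b'-x\rangle\ge r/2$ for some $u\in U(x)$, and

$$|\Pi(x+ru/2)-b'|^2\le|x-b'|^2-\frac{r^2}{2}+\frac{r^2}4=|x-b'|^2-\frac{\varepsilon^2}{16}.$$

As $|b'|<1$, this cannot happen $\lceil16/\varepsilon^2\rceil$ times in succession starting from $0$. □

In particular, the queried points contain an $\varepsilon$-minimizer of $\xi_a\circ f$ for every $a$. An $\varepsilon$-net of $K$ containing $\bar x$ has the same property. Thus

$$T_m(n,\varepsilon)\le\min\{\exp(Cm/\varepsilon^2),\ (3/\varepsilon)^n\}. \tag{2}$$

For two criteria no branching is needed. The next result combines the phenomenon found in [3] with known scalar methods [16, 12, 15].

**Proposition 3.4.** *If $m\le2$, then $T_m(n,\varepsilon)\le C\min\{\varepsilon^{-2},\,n\log(1/\varepsilon)\}$.*

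*Proof.* We first show that each $f_i$ is strictly quasiconvex, that is, $f_i(z)<\max\{f_i(x),f_i(y)\}$ for $x\neq y$ and $z\in\,]x,y[$. Since $m\le2$, two distinct points with the same value of $f_i$ have comparable images. Hence $f_i$ is strictly smaller between them. If $f_i(z)\ge\max\{f_i(x),f_i(y)\}$, it follows that $f_i$ takes values below $f_i(z)$ on both sides of $z$. By continuity it takes a common such value on both sides, a contradiction.

Thus $\varphi=\xi_{f(\bar x)}\circ f$ is strictly quasiconvex. Its germ at an interior point $x$ determines the cone generated by the convex set $\{y-x:\varphi(y)<\varphi(x)\}$, which omits $0$. We may therefore choose a unit vector $u$ whose inner product with every element of that set is nonnegative.

Let $b$ minimize $\varphi$, and let $b',r$ be as in the previous proof. Unless $x$ is an $\varepsilon$-minimizer, the halfspace $\{y:\langle u,y-x\rangle\ge0\}$ contains $B(b',r)$. The previous proof with $U(x)=\{u\}$ gives the first bound. For the second, query the centroid of the current convex body, starting from $K$, and intersect the body with this halfspace. Each step multiplies the volume by at most $1-1/e$ [8] and retains $B(b',r)$ until an $\varepsilon$-minimizer is queried. □

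The same bound holds for any $m$ if all components are strictly quasiconvex. The lower bounds below are therefore due precisely to the difference between the pointwise and global notions.

## 4 Separated chains and trees

We use binary words. The length of $v$ is $|v|$, and words of equal length are ordered lexicographically.

**Definition 4.1.** *Let $\gamma>0$.*

(a) *Points $b_1,\dots,b_N\in\frac14K$ form a $\gamma$-chain if*
$$d(\operatorname{co}\{b_1,\dots,b_j\},\operatorname{co}\{b_{j+1},\dots,b_N\})\ge\gamma\qquad(1\le j<N).$$

(b) *Given points $b_s\in\frac14K$, $s\in\{0,1\}^k$, put $Q_v=\operatorname{co}\{b_s: s\text{ begins with }v\}$. They form a $\gamma$-tree of depth $k\ge1$ if*
$$d(Q_v,\operatorname{co}\{b_s: s\text{ does not begin with }v\})\ge\gamma\qquad(1\le|v|\le k).$$

Condition (a) comes from James's work on reflexivity [10].

We need the Johnson–Lindenstrauss lemma [11] in the following form. Given $L\ge2$ unit vectors and $0<\delta\le1/4$, there is a linear map $J$ into a Euclidean space of dimension at most $C\delta^{-2}\log L$ which changes their inner products and squared norms by at most $\delta$.

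Let $(e_v)_{1\le|v|\le k}$ be orthonormal vectors. For $s\in\{0,1\}^k$, put $y_s=\sum_{l=1}^ke_{s_1\dots s_l}$, so that $|y_s|=\sqrt k$.

**Proposition 4.2.** *Let $k,p,l$ be positive integers.*

(a) *There is a $1/(16\sqrt k)$-tree of depth $k$ in dimension at most $Ck^2$.*

(b) *There is a $1/(13p\,2^{4l})$-tree of depth $pl$ in dimension $2p$.*

*Proof.* (a): The product $\langle e_v,y_s\rangle$ equals $1$ if $s$ begins with $v$, and $0$ otherwise. Apply the lemma to the vectors $e_v$ and $y_s/\sqrt k$, with $\delta=1/(4\sqrt k)$. Then $\langle Je_v,Jy_s\rangle$ is at least $3/4$ in the first case and at most $1/4$ in the second. Since $|Je_v|\le\sqrt2$ and $|Jy_s|\le\sqrt{2k}$, we may take $b_s=Jy_s/(4\sqrt{2k})$.

(b): Let $L=2^l$. Reading blocks of $l$ letters as binary numbers, identify a word $s$ of length $pl$ with $(\sigma_1,\dots,\sigma_p)\in\{0,\dots,L-1\}^p$. Put
$$b_s=\frac1{4\sqrt{2p}}\Big(\frac{\sigma_i}{L},\frac{\sigma_i^2}{L^2}\Big)_{i\le p}.$$
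The words beginning with a given $v$ are described by conditions $\sigma_i=\alpha_i$ for $i<j$ and $\alpha\le\sigma_j\le\beta$, with integers $\alpha_i,\alpha,\beta\in[0,L-1]$. The quantity
$$L^2\sum_{i<j}(\sigma_i-\alpha_i)^2+(\sigma_j-\alpha)(\sigma_j-\beta)$$
is at most $0$ on these words and at least $1$ on all others. It is an affine function of $b_s$ whose gradient has norm at most $4\sqrt{2p}\,\sqrt{5p}\,L^4\le13pL^4$. □

The case $r=1$ of the next proposition is the known low-rank representation of the greater-than matrix; see [6, 1]. To iterate it without multiplying the dimension we add one correcting coordinate, an idea suggested by vertical curves in the Heisenberg group [2].

**Proposition 4.3.** *For all positive integers $k,r$ there is a $(2^{-10r}/k)$-chain of $2^{kr}$ points in dimension at most $Ck^3$.*

*Proof.* For $t\in\{0,1\}^k$, let $w_t=\sum_{l=1}^k(1-2t_l)\,e_{t_1\dots t_{l-1}(1-t_l)}$. Then $\langle w_t,y_s\rangle$ equals $1$, $0$ or $-1$ according as $s>t$, $s=t$ or $s<t$. Apply the Johnson–Lindenstrauss lemma to the vectors $y_s/\sqrt k$ and $w_t/\sqrt k$, with $\delta=1/(4k)$. The number $G(t,s)=\langle Jw_t,Jy_s\rangle$ is within $1/4$ of $\langle w_t,y_s\rangle$.

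Let $\mu=1/32$. For tuples of words $\mathbf s=(s^0,\dots,s^{r-1})$, ordered lexicographically, put
$$z_{\mathbf s}=\Big(\sum_j\mu^jJy_{s^j},\ \sum_{i<j}\mu^{i+j}G(s^i,s^j)\Big),\qquad \ell_{\mathbf t}=\Big(\sum_i\mu^iJw_{t^i},\ -1\Big).$$
Both vectors have norm at most $2\sqrt k$, and
$$\langle\ell_{\mathbf t},z_{\mathbf s}-z_{\mathbf t}\rangle=\sum_{i\ge j}\mu^{i+j}\big[G(t^i,s^j)-G(t^i,t^j)\big]+\sum_{i<j}\mu^{i+j}\big[G(t^i,s^j)-G(s^i,s^j)\big].$$

Let $p$ be the first index with $s^p\ne t^p$. All terms with $\min\{i,j\}<p$ vanish. The term $i=j=p$ has absolute value at least $\mu^{2p}/2$ and is positive exactly when $\mathbf s>\mathbf t$. The absolute values of the remaining terms add up to at most
$$\tfrac52\,\mu^{2p}\big((1-\mu)^{-2}-1\big)<\mu^{2p}/4.$$
Hence the inner product is at least $\mu^{2r-2}/4$ for $\mathbf s>\mathbf t$, and at most $0$ for $\mathbf s\le\mathbf t$. The points $z_{\mathbf s}/(8\sqrt k)$ form the required chain. □

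Two of our criteria will record the order of the points. They come from the following lemma.

**Lemma 4.4.** *Let $H_1\subseteq\dots\subseteq H_N\subseteq\frac14K$ be nonempty compact convex sets, and let $0<\rho\le1/12$. There is a strictly convex 1-Lipschitz function $\varphi:K\to\mathbb R$ such that*

(a) *$\varphi(x)<\varphi(z)$ whenever $d(x,H_j)\le2\rho$ and $d(z,H_j)\ge3\rho$ for some $j$;*

(b) *$\varphi(z)-\varphi(x)\ge1/8$ whenever $|x|\le1/2$ and $|z|=1$.*

*Proof.* Let $M=5/\rho$ and
$$G(x)=|x|^2+\sum_{j=1}^NM^j\big(d(x,H_j)-2\rho\big)_+.$$
In the situation of (a) we have $|x|\le1/2$ and
$$G(x)\le2\sum_{i=0}^{j-1}M^i\le4M^{j-1}<\rho M^j\le G(z).$$
Take $\varphi(x)=\eta G(x)+\frac12(|x|-\frac12)_+$, with $\eta>0$ so small that $\eta G$ is $\frac12$-Lipschitz and at most $1/8$ on $K$. □

## 5 Construction of hard vector problems

In this section we fix
$$0<\varepsilon\le1/100,\qquad\rho=8\varepsilon,\qquad\gamma=50\varepsilon>6\rho,$$
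and a point $\bar x$ with $|\bar x|=1$.

Let $b_1,\dots,b_N$ be a $\gamma$-chain, or the points of a $\gamma$-tree in lexicographic order. Let $F_0$ be the function given by Lemma 4.4 for the sets $\operatorname{co}\{b_1,\dots,b_j\}$. Let $F_1$ be the function obtained in the same way from the reversed list, and put $F=(F_0,F_1)$. Then

$$F(b_j)<F(\bar x)-2\varepsilon(1,1)\qquad(1\le j\le N). \tag{3}$$

### 5.1 Three criteria

**Theorem 5.1.** *If $\mathbb R^n$ contains a $50\varepsilon$-chain of $N$ points, then $T_3(n,\varepsilon)\ge N/3$.*

*Proof.* Define the compact convex sets
$$Z_j=\Big\{x\in K:\ F_i(x)\le\max_{B(b_j,\rho)}F_i,\ \ i=0,1\Big\}\supseteq B(b_j,\rho).$$
By Lemma 4.4(a), each point of $Z_j$ is within $3\rho$ of both $\operatorname{co}\{b_1,\dots,b_j\}$ and $\operatorname{co}\{b_j,\dots,b_N\}$. Since $\gamma>6\rho$, the sets $Z_j$ are pairwise disjoint. None of them contains $\bar x$.

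The function $d_j(x)=d(x,\mathbb R^n\setminus Z_j)$ is 1-Lipschitz, vanishes outside $Z_j$, and is concave on $Z_j$. Put
$$f^0=\big(F_0,\,F_1,\,\tfrac\varepsilon2F_0\big),\qquad f^j=\big(F_0,\,F_1,\,\tfrac\varepsilon2F_0-\tfrac12d_j\big).$$
All components are 1-Lipschitz, and those of $f^0$ are strictly convex.

To see that $f^j$ has strictly convex sections, let $x,y,y',z$ be as in Definition 2.1(b). Strict convexity gives $F(z)<F(x)$. If $x\notin Z_j$, then $d_j(z)\ge0=d_j(x)$, so $f^j(z)<f^j(x)$. If $x\in Z_j$, then $y,y'\in Z_j$, and all components of $f^j$ are strictly convex on $Z_j$.

The third component of $f^0$ varies by at most $\varepsilon$ on $K$, so $\bar x\in E_W(\varepsilon q)$ for $f^0$. On the other hand, (3) and $d_j(b_j)\ge8\varepsilon$ give $f^j(b_j)<f^j(\bar x)-2\varepsilon q$. Lemma 2.3 applies. □

### 5.2 Four criteria

Assume now that $(b_s)$ is a $\gamma$-tree of depth $k$. The criteria $F_0,F_1$ alone no longer need to isolate the points $b_s$. We add two criteria which split a well into two smaller wells, and we reuse the same two at every word of the tree.

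Let $\tau=\rho/(2k+1)$. Define strictly convex functions on $K$ by $g_\emptyset(x)=|x|^2-2$ and
$$g_v(x)=d(x,Q_v)+\tau|x|^2-\rho-2\tau(k-|v|)\qquad(1\le|v|\le k).$$
Put
$$A_v=\{x\in K: g_v(x)<0\},\qquad\hat A_v=\{x\in K: g_v(x)\le\tau\}.$$
Then $A_\emptyset=K$ and $g_v<2$ on $K$. For $v\ne\emptyset$, the compact set $\hat A_v$ lies within distance $2\rho$ of $Q_v$.

For $i\in\{0,1\}$ write $i'=1-i$. If $|v|<k$, then

$$g_v\le-\tau\ \text{ on }\hat A_{vi},\qquad\max_{\hat A_{vi}}F_i<\min_{\hat A_{vi'}}F_i. \tag{4}$$

The first inequality is clear for $v=\emptyset$, and otherwise follows from $g_v\le g_{vi}-2\tau$. For the second, with $i=0$, let $H$ be the convex hull of all points up to the last one whose index begins with $v0$. Then $Q_{v0}\subseteq H$ and $d(Q_{v1},H)\ge\gamma>5\rho$, so Lemma 4.4(a) applies. The case $i=1$ is symmetric.

In particular, $A_{v0}$ and $A_{v1}$ are disjoint subsets of $A_v$. We set $R_v=A_v\setminus(A_{v0}\cup A_{v1})$. The next lemma performs one splitting.

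**Lemma 5.2.** *For $|v|<k$ there is a Lipschitz function $h^v=h=(h_0,h_1):K\to\mathbb R^2$ with the following properties.*

(a) *$h<0$ on $A_v$ and $h=0$ outside $A_v$. On each $A_{vi}$, the function $h$ is constant and $h_i=\min_Kh_i$.*

(b) *If $x\in R_v$, $z\in A_{v0}\cup A_{v1}$ and $F(z)\le F(x)$, then $h(z)\le h(x)$.*

(c) *Let $x\in R_v$, and let $y\ne y'$ satisfy $(F,h)(y)\le(F,h)(x)$ and $(F,h)(y')\le(F,h)(x)$. Then $h(z)<h(x)$ for all $z\in R_v\cap\,]y,y'[$.*

*Proof.* By (4), we can choose $\theta_i=\alpha_iF_i+\beta_i$, with $\alpha_i>0$, such that $\theta_i\le0$ on $\hat A_{vi}$ and $\theta_i\ge2$ on $\hat A_{vi'}$. Let
$$p_i=\max\{g_{vi},\,\theta_i,\,0\},$$
and fix $M>2$ larger than the maxima of $p_0$ and $p_1$ on $K$. Define
$$r_i=2+\frac M\tau(g_{vi'})_+,\qquad\psi_i=\min\{p_i,r_i\},\qquad h_i=\min\Big\{0,\ \max\Big\{\psi_i-M,\ \frac M\tau g_v\Big\}\Big\}.$$

(a): Since $0\le\psi_i<M$, we have $h_i\ge-M$ on $K$, $h_i=0$ outside $A_v$, and
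$$h_i=\max\{\psi_i-M,\,(M/\tau)g_v\}<0\quad\text{on }A_v.$$
By (4),

$$h_i=\psi_i-M\quad\text{on }\hat A_{v0}\cup\hat A_{v1}. \tag{5}$$

On $A_{vi}$ we have $p_i=0$ and $p_{i'}\ge2=r_{i'}$. Hence $h_i=-M$ and $h_{i'}=2-M$ there.

(b): Let $z\in A_{vi}$. By (a), $h_i(z)\le h_i(x)$. Moreover $\theta_{i'}(x)\ge\theta_{i'}(z)\ge2$. Thus $\psi_{i'}(x)\ge2$, and $h_{i'}(x)\ge2-M=h_{i'}(z)$.

(c): Since $h(x)<0$, both $y$ and $y'$ lie in $A_v$. Strict convexity gives
$$\theta_i(z)<\theta_i(x),\qquad(M/\tau)g_v(z)<h_i(x)\qquad(i=0,1).$$
Put $a_i=h_i(x)+M$, so that $\psi_i\le a_i$ at $x$, $y$ and $y'$. It remains to prove $\psi_i(z)<a_i$.

We first claim that

$$0\le g_{vi}(z)<a_i\qquad(i=0,1). \tag{6}$$

The left inequality holds because $z\in R_v$. The right one is clear if $a_i\ge2$. If $a_i<2$, then $r_i\ge2$ forces $g_{vi}\le p_i=\psi_i\le a_i$ at $y$ and $y'$, and strict convexity of $g_{vi}$ proves the claim.

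Fix $i$. If $\theta_i(x)\le a_i$, then $\theta_i(z)<a_i$, and (6) gives $\psi_i(z)\le p_i(z)<a_i$.

Suppose instead that $\theta_i(x)>a_i$. Then $p_i(x)>\psi_i(x)$, so $r_i(x)=\psi_i(x)<M$. This forces $g_{vi'}(x)<\tau$, and hence $x\in\hat A_{vi'}\setminus A_{vi'}$. Using (5) and $\theta_{i'}(x)\le0$, we obtain
$$a_{i'}=\psi_{i'}(x)\le p_{i'}(x)=g_{vi'}(x).$$
Now (6), applied to $i'$, gives $0\le g_{vi'}(z)<g_{vi'}(x)$. Therefore $\psi_i(z)\le r_i(z)<r_i(x)\le a_i$. □

For words $s$ of length $k$, choose numbers $\lambda_s>0$ and put $h^s=\lambda_s\min\{g_s,0\}\,(1,1)$. Finally, let
$$\phi=\sum_{|v|\le k}h^v.$$

**Proposition 5.3.** *For every choice of the numbers $\lambda_s>0$, the function $(F,\phi):K\to\mathbb R^4$ has strictly convex sections.*

*Proof.* Let $x,y,y',z$ be as in Definition 2.1(b). Strict convexity gives $F(z)<F(x)$. Let $v$ be the longest word with $x\in A_v$.

We first show that $y\in A_v$. Otherwise, $v$ has a prefix $wi$ with $y\in A_w\setminus A_{wi}$. Since $x\in A_{wi}$ and $F_i(y)\le F_i(x)$, (4) excludes $y\in A_{wi'}$. Thus $y\in R_w$. The terms of $\phi$ indexed by proper prefixes of $w$ are constant on $A_w$. All other terms except $h^w$ vanish at $y$ and are nonpositive at $x$. By Lemma 5.2(a),
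$$\phi_i(y)-\phi_i(x)\ge h_i^w(y)-h_i^w(x)-h_i^{wi}(x)\ge-h_i^{wi}(x)>0,$$
a contradiction. Likewise $y'\in A_v$, and so $z\in A_v$.

If $|v|=k$, both components of $\phi$ are strictly convex on $A_v$, and we are done.

If $|v|<k$, then $x\in R_v$. On $A_v$ we can write
$$\phi=\text{constant}+h^v+\chi,$$
where $\chi=0$ on $R_v$ and $\chi<0$ on $A_{v0}\cup A_{v1}$. We have $h^v(y)\le h^v(x)$: this follows from $\phi(y)\le\phi(x)$ if $y\in R_v$, and from Lemma 5.2(b) otherwise. The same holds for $y'$. If $z\in R_v$, Lemma 5.2(c) gives $\phi(z)<\phi(x)$. If $z\in A_{v0}\cup A_{v1}$, the same conclusion follows from Lemma 5.2(b) and $\chi(z)<0$. □

**Theorem 5.4.** *If $\mathbb R^n$ contains a $50\varepsilon$-tree of depth $k$, then $T_m(n,\varepsilon)\ge2^k/3$ for every $m\ge4$.*

*Proof.* Repeating a component reduces the assertion to $m=4$. Let $\phi$ correspond to $\lambda_s=1$ for all $s$. Choose $\eta>0$ such that both components of $\eta\phi$ are $(\varepsilon/4)$-Lipschitz, and put
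$$f^0=(F,\eta\phi),\qquad f^s=f^0+\tfrac12\min\{g_s,0\}\,(0,0,1,1).$$
Passing from $f^0$ to $f^s$ amounts to replacing $\lambda_s$ by $1+1/(2\eta)$. By Proposition 5.3, all these functions have strictly convex sections. Their components are 1-Lipschitz, because $g_s$ is $(1+2\tau)$-Lipschitz. Moreover $f^s=f^0$ outside $\hat A_s$, and the sets $\hat A_s\subseteq B(b_s,2\rho)$ are pairwise disjoint and omit $\bar x$.

The last two components of $f^0$ vary by at most $\varepsilon/2$, so $\bar x\in E_W(\varepsilon q)$ for $f^0$. Since $g_s(b_s)\le\tau/16-\rho\le-6\varepsilon$, each of the last two components of $f^s(\bar x)-f^s(b_s)$ is at least $3\varepsilon-\varepsilon/2$. Together with (3), this gives $f^s(b_s)<f^s(\bar x)-2\varepsilon q$. Lemma 2.3 applies. □

## 6 The cost of testing approximate efficiency

The preceding bounds combine into the main result.

**Theorem 6.1.** *There are absolute constants $c,C>0$ for which the following assertions hold.*

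(a) *If $m\le2$ and $0<\varepsilon\le1/2$, then for every $n$,*
$$T_m(n,\varepsilon)\le C\min\{\varepsilon^{-2},\,n\log(1/\varepsilon)\}.$$

(b) *If $0<\varepsilon\le c$ and $n\ge\varepsilon^{-4}$, then*
$$e^{c/\varepsilon}\le T_3(n,\varepsilon)\le e^{C/\varepsilon^2},\qquad e^{c/\varepsilon^2}\le T_m(n,\varepsilon)\le e^{Cm/\varepsilon^2}\quad(m\ge4).$$

(c) *If $n\ge C$ and $0<\varepsilon\le n^{-2}$, then*
$$\varepsilon^{-cn^{1/3}}\le T_3(n,\varepsilon)\le(3/\varepsilon)^n,\qquad\varepsilon^{-cn}\le T_m(n,\varepsilon)\le(3/\varepsilon)^n\quad(m\ge4).$$

*The lower bounds remain valid for the subclass of functions with strictly convex sections.*

*Proof.* Part (a) is Proposition 3.4, and the other upper bounds are contained in (2). Let $c_1>0$ be a sufficiently small absolute constant.

(b): For $m=3$, use Proposition 4.3 with $r=1$ and $k=\lfloor c_1/\varepsilon\rfloor$. For $m\ge4$, use Proposition 4.2(a) with $k=\lfloor c_1/\varepsilon^2\rfloor$. In both cases the separation is at least $50\varepsilon$ and the dimension is at most $\varepsilon^{-4}$. Theorems 5.1 and 5.4 give the lower bound $2^k/3$.

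(c): For $m=3$, take $k=\lfloor c_1n^{1/3}\rfloor$ and the largest integer $r$ with $2^{-10r}/k\ge50\varepsilon$. Since $k\le\varepsilon^{-1/6}$ and $\varepsilon$ is small, $r\ge c\log(1/\varepsilon)$. Proposition 4.3 and Theorem 5.1 give the bound $2^{kr}/3$.

For $m\ge4$, take $p=\lfloor n/2\rfloor$ and the largest integer $l$ with $1/(13p\,2^{4l})\ge50\varepsilon$. Since $p\le\varepsilon^{-1/2}$, we have $l\ge c\log(1/\varepsilon)$. Proposition 4.2(b) and Theorem 5.4 give the bound $2^{pl}/3$. □

**Remark 6.2.** The functions of Section 5 satisfy the equivalent conditions of [5, Propositions 6.8, 6.10 and 6.12] for weak efficiency at every point. For them, $\bar x\in E_W(0)$ is decided by one query at $\bar x$. Theorem 6.1 shows that, for $m\ge3$, this local test has no counterpart for approximate solutions using a number of queries polynomial in $n$ and $1/\varepsilon$, whatever scalarization or local optimality condition is employed.

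**Remark 6.3.** The upper bounds count queries only and assume the germ oracle. The hard functions are nonsmooth and very unevenly scaled, so we claim no lower bound under additional smoothness or a quantitative modulus of quasiconvexity.

We have not determined the dependence on $m$ in Theorem 6.1(b), nor the order of $\log T_3$. The margin bound in [6] implies that a $\gamma$-chain with $\gamma\le1$ has at most $e^{C/\gamma}$ points. Hence a better dimension-free lower bound for three criteria would require a construction different from that of Section 5.1.

## References

[1] Alon, N.; Lee, T.; Shraibman, A.; Vempala, S., The approximate rank of a matrix and its algorithmic applications, *Proc. 45th ACM Symposium on Theory of Computing* (2013), 675–684.

[2] Antonelli, G.; Young, R., Vertical curves and vertical fibers in the Heisenberg group, preprint (2024).

[3] Cambini, R., Generalized concavity for bicriteria functions, in *Generalized Convexity, Generalized Monotonicity: Recent Results*, J.P. Crouzeix et al. (Eds), Kluwer, Dordrecht (1998), 439–451.

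[4] Flores-Bazán, F., Semistrictly quasiconvex mappings and nonconvex vector optimization, *Math. Meth. Oper. Res.*, **59** (2004), 129–145.

[5] Flores-Bazán, F.; Hernández, E., Unifying and scalarizing vector optimization problems: a theoretical approach and optimality conditions, preprint.

[6] Forster, J.; Schmitt, N.; Simon, H.U.; Suttorp, T., Estimating the optimal margins of embeddings in Euclidean half spaces, *Machine Learning*, **51** (2003), 263–281.

[7] Fort, M.K., Jr., Points of continuity of semi-continuous functions, *Publ. Math. Debrecen*, **2** (1951), 100–102.

[8] Grünbaum, B., Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific J. Math.*, **10** (1960), 1257–1261.

[9] Jahn, J.; Sachs, E., Generalized quasiconvex mappings and vector optimization, *SIAM J. Control Optim.*, **24** (1986), 306–322.

[10] James, R.C., Weak compactness and reflexivity, *Israel J. Math.*, **2** (1964), 101–119.

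[11] Johnson, W.B.; Lindenstrauss, J., Extensions of Lipschitz mappings into a Hilbert space, *Contemp. Math.*, **26** (1984), 189–206.

[12] Kiwiel, K.C., Convergence and efficiency of subgradient methods for quasiconvex minimization, *Math. Program.*, **90** (2001), 1–25.

[13] Knauer, K.; Trotter, W.T., Concepts of dimension for convex geometries, arXiv:2303.08945 (2023).

[14] Luc, D.T., "Theory of Vector Optimization", Springer-Verlag, Berlin, 1989.

[15] Nemirovski, A.S.; Yudin, D.B., "Problem Complexity and Method Efficiency in Optimization", Wiley, New York, 1983.

[16] Nesterov, Yu.E., Minimization methods for nonsmooth convex and quasiconvex functions, *Matekon*, **29** (1984), 519–531.

[17] Papadimitriou, C.H.; Yannakakis, M., On the approximability of trade-offs and optimal access of web sources, *Proc. 41st IEEE Symposium on Foundations of Computer Science* (2000), 86–92.
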